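# On the Rate of Exchange Between Mind Changes and Memorized Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many data may a learner forget in return for one more mind change? We determine the worst-case rate over all classes of VC dimension at most $v$ and Littlestone dimension at most $d$, for learners that revise every refuted hypothesis. With unlimited memory, $d$ mind changes are necessary and sufficient. We show that with room for $k$ data the optimal number is $2d-k$, up to $\varepsilon d$, whenever $C_\varepsilon\le v\le d$ and $C_\varepsilon v\log^3(2d/v)\le k\le d$. Thus one mind change buys one datum. A single finite class of bounded VC dimension realizes the whole curve. We also show that a nearly logarithmic factor in the condition on $k$ is necessary. In particular, for every fixed $k$, there are classes of VC dimension $O(\log k)$ on which a learner that keeps $k$ data needs $d^{1+\Omega(1/k)}$ mind changes.

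## 1 Introduction

People who are proved wrong do not keep a file on each of their errors. They remember a few telling cases and let the others go, at the risk of making a mistake that a complete record would have prevented. It is natural to ask how large that risk is, and whether it obeys a general law.

A simple example suggests that there might be no risk at all. Take the nonempty final segments of $\{1,\dots,2^d\}$, presented through positive and negative data. A learner can keep its largest negative and its smallest positive counterexample, and guess that the segment starts halfway between them. It remembers two data and changes its mind at most $d$ times. Among learners that abandon every refuted hypothesis, this is optimal whatever the memory. In general, the optimal number of mind changes of such learners is the Littlestone dimension $d$ of the class, and Littlestone's optimal learner keeps up to $d$ counterexamples [9]. The example invites the guess that most of them are superfluous whenever the VC dimension is small. We will see that they are not.

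Martin, Sharma and Stephan [10] proposed savings in memorized data as a reason for accepting more mind changes, and computed the tradeoff for one particular class. They also introduced a generalized model in which stored data can be discarded. We study the tradeoff in that model for arbitrary classes of binary concepts. Let $\mathrm{MC}(d,v,k)$ be the worst-case number of mind changes needed with memory $k$, over the classes of Littlestone dimension at most $d$ and VC dimension at most $v$. Our main result is that

$$\mathrm{MC}(d,v,k)=2d-k\pm\varepsilon d\qquad\text{if } C_\varepsilon\le v\le d\ \text{ and }\ C_\varepsilon v\log^3(2d/v)\le k\le d.$$

So a learner that insists on nearly the optimal number of mind changes may have to keep nearly $d$ data, even at bounded VC dimension. If it accepts twice as many mind changes, it can forget almost everything.

Bounded example memory has a long history in inductive inference [3,4], where the emphasis has been on which classes are learnable. Floyd [7] related space-bounded learning to the VC dimension. When the whole sample is available at once, it can be compressed to size $2^{O(v)}$ [12], and even $O(v^2\log^2v)$ [2]. The closest work to our upper bound is [17], which bounds the size of stable compression schemes by combining the VC and Littlestone dimensions. These results concern the size of a selected set, whereas our question is how often it must be revised. Tradeoffs between regret and bits of memory are known in the different setting of expert advice [14].

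The upper bound is assembled from known tools: weighted copies of Littlestone's learner [1], trees with error budgets [6], and merge-and-reduce summaries [11,13]. The main new constructions are the two lower bounds. They use Ramsey's theorem in the manner of Yao [16]. The second one is also inspired by the recursive adversary of Cormode and Veselý for quantile summaries [5].

Section 2 sets up the model. Section 3 proves the upper bound. Section 4 proves the matching lower bound and contains the main result, Theorem 14. Section 5 shows that the law fails by an unbounded factor once the memory falls slightly below $v\log(d/v)$. Section 6 observes that the tradeoff disappears for probabilistic hypotheses. Section 7 concludes.

## 2 Model description

We write $[n]$ for $\{1,\dots,n\}$, $\log$ for the logarithm in base 2, and $\star$ for concatenation. Let $X$ be a countable set of *points*. A *datum* is a pair $(x,y)\in X\times\{-1,+1\}$. A *concept* is a map $c:X\to\{-1,+1\}$. We identify it with its graph, which is a language of data. The symbol $\mathcal L$ denotes a nonempty class of concepts.

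Given a finite sequence $\sigma$ of data, $e_\sigma(c)$ is the number of terms $(x,y)$ of $\sigma$ with $c(x)\ne y$. We put $\mathcal L_\sigma=\{c\in\mathcal L:e_\sigma(c)=0\}$, and call $\sigma$ *consistent* if $\mathcal L_\sigma\neq\emptyset$. A *sample* is a finite subset of a member of $\mathcal L$.

The *VC dimension* of $\mathcal L$ is the largest size of a *shattered* set, that is, a set of points on which $\mathcal L$ realizes all labellings. A *tree* is a finite rooted tree in which each internal vertex carries a point and has two outgoing edges, labelled $-1$ and $+1$. Its branches are sequences of data. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal L)$ is the largest depth of a complete tree whose branches are all consistent. A *random branch* is chosen by fair coin flips. The *randomized Littlestone dimension* $\mathrm{RL}(\mathcal L)$ is half the supremum of the expected length of a random branch, over the trees whose branches are all consistent. It is at most $\mathrm{Ldim}(\mathcal L)$ [6].

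**Definition 1** *A* learner with memory $k$ and $Q$ states *has configurations $(S,a)$, where $S$ is a set of at most $k$ data and $a\in[Q]$. It starts in $(\emptyset,1)$ and is given by two functions.*

- *The first maps each configuration to a hypothesis $X\to\{-1,+1\}$.*
- *The second maps a configuration $(S,a)$ and a datum $z$ to a configuration $(S',a')$ with $S'\subseteq S\cup\{z\}$.*

*Unless $Q$ is mentioned, it is equal to 1.*

For $Q=1$, the second function is a generalized memory function in the sense of [10], with decisions based on remembered data only. Our upper bounds use $Q=1$. Our lower bounds hold for any $Q$ fixed before the class is chosen. We do not require learners to be computable. This makes no difference when $X$ is finite, as it is in all our lower bounds.

**Definition 2** *A learner makes a* mistake *when a datum contradicts its current hypothesis. It is* responsive *if on consistent sequences it changes its hypothesis after each mistake.*

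*We denote by $\mathrm{MC}(\mathcal L,k)$ the least bound on the number of mind changes, on consistent sequences, of a responsive learner with memory $k$; it is $\infty$ if there is no such bound. We denote by $\mathrm{MC}(d,v,k)$ the supremum of $\mathrm{MC}(\mathcal L,k)$ over the classes of Littlestone dimension at most $d$ and VC dimension at most $v$.*

Responsiveness rules out saving mind changes by holding on to a refuted hypothesis. A responsive learner with a mind change bound identifies $\mathcal L$ in the limit from fat texts, in which every datum of the target occurs infinitely often.

We will use three known facts.

**Property 3** [9] *$\mathrm{Ldim}(\mathcal L)$ is the least bound on the number of mistakes, on consistent sequences, of a deterministic predictor with unlimited memory.*

**Property 4** [15, Theorem 8.3.23] *There is a constant $K_0\ge1$ with the following property. Let $\mathcal L$ have VC dimension at most $v$, where $v\ge1$. For every nonempty finite sequence $\sigma$ of data and every $s\ge1$, there is a sequence $\tau$ of $s$ terms of $\sigma$, possibly with repetitions, such that*
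$$\left|\frac{e_\tau(c)}{s}-\frac{e_\sigma(c)}{|\sigma|}\right|\le K_0\sqrt{v/s}\qquad\text{for all }c\in\mathcal L .$$

**Property 5** (product Ramsey theorem [8]) *Given a finite set $I$ and positive integers $M$ and $r$, there is $R$ with the following property. For every $r$-colouring of the tuples $(A_\beta)_{\beta\in I}$ of $M$-element subsets of $[R]$, there are sets $U_\beta\subseteq[R]$ of size $2M$ such that all tuples with $A_\beta\subseteq U_\beta$ for every $\beta$ have the same colour.*

## 3 Trading mind changes for memory

Our learners are driven by a measure of progress that depends on few data.

**Definition 6** *A* potential of width $k$ *is a map $F$ from samples to nonnegative reals such that for all samples $S$:*

1. *$F(S)\le F(S')$ whenever $S'\subseteq S$;*
2. *some $\kappa(S)\subseteq S$ of size at most $k$ satisfies $F(\kappa(S))=F(S)$;*
3. *if $S\cup\{(x,-1)\}$ and $S\cup\{(x,+1)\}$ are both samples, then $F$ is at most $F(S)-1$ on one of them.*

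**Property 7** *If $F$ is a potential of width $k$ then $\mathrm{MC}(\mathcal L,k)\le F(\emptyset)$.*

**PROOF.** With $S$ in memory, let the hypothesis give $x$ a label $y$ such that $S\cup\{(x,-y)\}$ either is not a sample or has potential at most $F(S)-1$. After a mistake on $z$, replace $S$ by $S'=\kappa(S\cup\{z\})$. Otherwise keep $S$.

Each mistake lowers the potential by at least 1, and the hypothesis changes only after mistakes. Since $S'\subseteq S'\cup\{z\}\subseteq S\cup\{z\}$, the set $S'\cup\{z\}$ is a sample with the same potential as $S'$. Hence the new hypothesis agrees with $z$, and the learner is responsive. ∎

In the rest of the section, $\mathrm{rk}$ stands for either $\mathrm{Ldim}$ or $\mathrm{RL}$. Both are nonnegative and monotone on nonempty classes. If a point splits $V$ into nonempty parts $V_-$ and $V_+$, then joining two trees under that point gives
$$\mathrm{rk}(V_-)+\mathrm{rk}(V_+)\le2\,\mathrm{rk}(V)-1.\tag{1}$$

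The factor 2 in the main result comes from the following estimate:

**Property 8** *Let $0<\delta<1$ and $B=\delta^{-1}\ln(2/\delta^2)$. For a random branch $\sigma$ of any tree,*
$$\mathbb E\Big[(1-\delta)|\sigma|-B\min_{c\in\mathcal L}e_\sigma(c)\Big]\le2\,\mathrm{rk}(\mathcal L).$$

**PROOF.** We can assume that $\mathrm{rk}(\mathcal L)$ is finite. Put $b=\delta^2/2$. For a sequence $\sigma$ and $J\subseteq[\,|\sigma|\,]$, let $V_{\sigma,J}$ consist of the members of $\mathcal L$ that contradict exactly the terms of $\sigma$ with index in $J$. Summing over the nonempty such classes, define
$$W(\sigma)=\sum_J b^{|J|}\exp(2\delta\,\mathrm{rk}(V_{\sigma,J})).$$

Let $x$ be a point and $V$ one of these classes. By (1) and monotonicity, the sum of $\exp(2\delta\,\mathrm{rk})$ over the nonempty parts into which $x$ splits $V$ is at most $(1+e^{-2\delta})\exp(2\delta\,\mathrm{rk}(V))$. Each part contributes to both $W(\sigma\star(x,-1))$ and $W(\sigma\star(x,+1))$, with an additional factor $b$ in exactly one of them. So the average of these two numbers is at most
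$$(1+b)\,e^{-\delta}\cosh(\delta)\,W(\sigma)\le e^{-\delta(1-\delta)}W(\sigma).$$
By induction on the tree, $\mathbb E[e^{\delta(1-\delta)|\sigma|}W(\sigma)]\le\exp(2\delta\,\mathrm{rk}(\mathcal L))$. As $W(\sigma)\ge b^{\min_c e_\sigma(c)}$, Jensen's inequality gives the claim. ∎

The estimate tolerates errors, and this allows past data to be replaced by approximations:

**Proposition 9** *For every $\varepsilon\in(0,1]$ there is $K_\varepsilon$ with the following property. Let $1\le v\le d$, and let $\mathcal L$ have VC dimension at most $v$ and Littlestone dimension at most $d$. Then $\mathcal L$ has a potential $F$ of width $K=\lceil K_\varepsilon v\log^3(2d/v)\rceil$ with $F(\emptyset)\le(2+\varepsilon)\,\mathrm{rk}(\mathcal L)$. Moreover,*
$$F(S\cup\{(x,-1)\})+F(S\cup\{(x,+1)\})\le2F(S)-2\tag{2}$$
*whenever both sets on the left are samples.*

**PROOF.** Put $\delta=\varepsilon/9$ and let $B$ be as in Property 8. For $\ell:\mathcal L\to\mathbb N$, define
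$$\Phi(\ell)=\sup_{\text{trees}}\ \mathbb E\Big[(1-\delta)|\sigma|-B\min_{c\in\mathcal L}\big(\ell(c)+e_\sigma(c)\big)\Big].$$
This function has three properties.

(a) $\Phi(\ell)\le2\,\mathrm{rk}(\mathcal L)$, by Property 8. If $\ell$ vanishes somewhere then $\Phi(\ell)\ge0$, by the one-vertex tree.

(b) If $\ell'\ge\ell-\alpha$ for a constant $\alpha$, then $\Phi(\ell')\le\Phi(\ell)+B\alpha$.

(c) $\Phi(\ell+e_{(x,-1)})+\Phi(\ell+e_{(x,+1)})\le2\Phi(\ell)-2(1-\delta)$, by joining two trees under $x$.

Put $r=\lceil\log(2d/(\delta v))\rceil$ and $s=\lceil v(K_0Br/\delta)^2\rceil$. A *ledger* over a sample $S$ is a tuple $A=(A_0,\dots,A_r)$ of finite sequences of members of $S$. Define
$$\Psi(A)=\Phi\Big(\sum_{j=0}^r2^je_{A_j}\Big)+\delta\sum_{j=0}^r\Big(2-\frac jr\Big)2^j|A_j| .$$
Let $F_0(S)$ be the infimum of $\Psi$ over the ledgers over $S$. By (a) and the empty ledger, $0\le F_0(S)\le2\,\mathrm{rk}(\mathcal L)\le2d$. Clearly $F_0$ does not increase when $S$ grows.

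Take a ledger with $\Psi(A)\le2d$, and suppose that $|A_j|\ge2s$ for some $j<r$. Remove $2s$ terms from $A_j$, approximate them by $s$ terms using Property 4, and append these to $A_{j+1}$. By (b), the first term of $\Psi$ grows by at most
$$B\,2^{j+1}s\,K_0\sqrt{v/s}\le\delta\,2^{j+1}s/r.$$
The second term falls by exactly $\delta\,2^{j+1}s/r$. So $\Psi$ does not grow.

After finitely many such steps, $|A_j|<2s$ for all $j<r$. Also $\delta2^r|A_r|\le\Psi(A)\le2d$, hence $|A_r|\le v<2s$. There are only finitely many such ledgers over $S$. So $F_0(S)$ is attained by a ledger that uses fewer than $2s(r+1)$ data, and $F_0$ has the same value on the set of these data. For a suitable $K_\varepsilon$, we have $2s(r+1)\le K$.

Finally, append $(x,-1)$ or $(x,+1)$ to the component $A_0$ of an optimal ledger. This adds $2\delta$ to the second term of $\Psi$, so (c) gives
$$F_0(S\cup\{(x,-1)\})+F_0(S\cup\{(x,+1)\})\le2F_0(S)-2(1-3\delta).$$
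Put $F=F_0/(1-3\delta)$. Then (2) holds, which implies clause 3 of Definition 6. The bound on $F(\emptyset)$ follows from $2/(1-3\delta)\le2+\varepsilon$. ∎

Each additional unit of memory saves one mind change:

**Proposition 10** *Under the assumptions of Proposition 9, for all integers $j$ with $0\le j\le d$,*
$$\mathrm{MC}(\mathcal L,K+j)\le j+(2+\varepsilon)(d-j).$$

**PROOF.** Call a consistent sequence $P$ *admissible* if $|P|\le j$ and $\mathrm{Ldim}(\mathcal L_P)\le d-|P|$. For each admissible $P$ of length $j$, Proposition 9 gives a potential $F_P$ of width $K$ for $\mathcal L_P$, with $F_P(\emptyset)\le(2+\varepsilon)(d-j)$.

Let $S$ be a sample and $P$ an admissible sequence of members of $S$. Give $P$ the value $j-|P|+(2+\varepsilon)(d-j)$ if $|P|<j$, and the value $F_P(S)$ if $|P|=j$. Let $\Gamma(S)$ be the least such value, attained at $P$ say.

The function $\Gamma$ does not increase when $S$ grows. Its value is preserved by keeping the terms of $P$ and at most $K$ further data. Suppose that both labels of $x$ extend $S$ to a sample. If $|P|=j$, then one of them lowers $F_P$ by at least 1. If $|P|<j$, then by (1) one of them extends $P$ to an admissible sequence, whose value is smaller by at least 1. So $\Gamma$ is a potential of width $K+j$, and Property 7 applies. ∎

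## 4 The exact tradeoff

For a lower bound, we need data that are useful to a learner which remembers them, and whose content cannot be recovered from later data. Each point will carry a *secret*, and later points will carry a *key* that explains what the secret means. The key is disclosed only after the learner has discarded every datum that carries the secret.

The *trace* of a run lists, for each step, the label presented, the set of steps whose data are in memory afterwards, and the resulting state.

**Definition 11** *Let $I$ be a finite set of* slots*. Each slot $\beta$ is to receive a* secret *$\rho_\beta\in[R]$ and a* key *$\theta_\beta$, which is an $M$-element subset of $[R]$. A* script *of length $T$ specifies the following for each step $i\le T$.*

- *Sets $I_i,J_i\subseteq I$ of* used *and* disclosed *slots, which depend only on the trace before step $i$. The sets $J_i$ increase with $i$. The set $J_i$ is disjoint from $I_i$, and from $I_{i'}$ for each step $i'$ whose datum is in memory just before step $i$.*
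- *A point $x_i$, which depends only on that trace, the secrets of $I_i$ and the keys of $J_i$. Different steps have different points.*

*The* run $(\rho,\theta)$ *presents each $x_i$ with the label that contradicts the current hypothesis.*

The learner cannot preserve a secret, not even by influencing which points come later:

**Proposition 12** *Given $T$, $I$, $M$ and $Q$, there is $R$ with the following property. For every script and every learner with $Q$ states, there are keys $\theta$ such that all runs $(\rho,\theta)$ with $\rho\in\prod_\beta\theta_\beta$ have the same trace.*

**PROOF.** There are at most $(2^{T+1}Q)^T$ traces, whatever $R$ is. Colour a tuple $A=(A_\beta)$ of keys by the trace of the run $D(A)$ that has keys $A_\beta$ and secrets $\min A_\beta$. Property 5 gives sets $U_\beta$ of size $2M$ on which the colour is a constant $\tau$. Let $\theta_\beta$ consist of the $M$ smallest members of $U_\beta$.

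Fix $\rho\in\prod_\beta\theta_\beta$, and assume that the run $(\rho,\theta)$ follows $\tau$ before step $i$. For $\beta\in J_i$, put $A_\beta=\theta_\beta$. For $\beta\notin J_i$, let $A_\beta$ be an $M$-element subset of $U_\beta$ with minimum $\rho_\beta$. The run $D(A)$ has trace $\tau$.

Let $i'$ be either $i$ or a step whose datum is in memory just before step $i$. The two runs have the same secrets on $I_{i'}$, because this set avoids $J_i$. They have the same keys on $J_{i'}$, because $J_{i'}\subseteq J_i$. Hence they have the same point $x_{i'}$. So at step $i$, the learner is in the same configuration and receives the same datum in both runs. Thus the run $(\rho,\theta)$ follows $\tau$ at step $i$ too. ∎

In the next construction, one secret and its key let a predictor get half of the remaining labels right:

**Proposition 13** *Let $p\ge2$, $m\ge1$, $k\ge0$ and $Q\ge1$ be integers, and put $T=mp$. A finite class $\mathcal L$ can be chosen such that:*

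- *its VC dimension is $O(p^3\log p)$;*
- *its Littlestone dimension is at most $(T+k)/2+2T/p+7p^3$;*
- *every learner with memory $k$ and $Q$ states makes $T$ mistakes on some consistent sequence.*

**PROOF.** Take $R$ from Proposition 12, with $I=[T]$ and $M=2$. Call the members of $[T]$ *positions*, and divide them into $m$ consecutive *blocks* of size $p$. Let $H$ be the top left $T\times T$ submatrix of a Hadamard matrix whose order is the power of 2 in $[T,2T)$. By orthogonality,
$$\|Hz\|_2^2<2T^2\qquad\text{for all }z\in[-1,1]^T.\tag{3}$$

*The class.* A *node* of depth $a\le m$ consists of:

- labels $u_1,\dots,u_{ap}\in\{-1,+1\}$;
- for each $b\in[a]$, a subset of $[bp]$, whose members are *closed at $b$*;
- a value $\nu_i\in[R]$ for each closed position $i$.

No position is closed twice. For each $b\in[a]$, all but at most $k$ members of $[bp]$ must be closed at or before $b$. Nodes are ordered by the prefix relation, and those of depth $m$ are *leaves*. The points are the triples $(w,i,\rho)$, where $w$ is a node of depth $a<m$, $i$ is in block $a+1$, and $\rho\in[R]$.

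Fix a leaf $\lambda$. For a position $i$ closed at $b$, put
$$\gamma_i=\sum_{t>bp}H_{it}u_t,\qquad \chi_i(\rho)=\begin{cases}+1&\text{if }\rho=\nu_i,\\-1&\text{otherwise.}\end{cases}$$
Say that $(i,\rho)$ is *inverted* if $i$ is closed and $\chi_i(\rho)\gamma_i\ge2m$. If $w$ is not a prefix of $\lambda$, let $c_\lambda(w,i,\rho)=-1$. If it is, let $c_\lambda(w,i,\rho)$ be $-u_i$ when $(i,\rho)$ is inverted, and $u_i$ otherwise. The class $\mathcal L$ consists of all $c_\lambda$.

Call $i$ *exceptional* for $\lambda$ if it is closed and $|\gamma_i|\ge2m$. Suppose that such an $i$ is closed at $b$, and round $bp$ down to a multiple $g$ of $m$. Then $g<T$ and $|\sum_{t>g}H_{it}u_t|>m$. There are $p$ possible values of $g$, and by (3) each accounts for fewer than $2p^2$ positions. So fewer than $2p^3$ positions are exceptional.

*The VC dimension.* Let $Z$ be a shattered set of size $n\ge1$. Some concept is positive on all of $Z$, so the nodes occurring in $Z$ form a chain. Choose $x^*\in Z$ with the deepest node, and consider the concepts that are positive on $x^*$. Their leaves extend this node, which leaves at most $2^p$ choices for the relevant labels $u_i$.

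Let $Z_i$ be the set of points of $Z$ with position $i$. If some points of $Z_i$ are inverted, they form a singleton, the complement of a singleton in $Z_i$, or all of $Z_i$. Hence the inverted part of $Z$ is a union of fewer than $2p^3$ sets from a fixed list of at most $3n$ sets. Therefore $2^{n-1}\le2^p(3n+1)^{2p^3}$, and $n=O(p^3\log p)$.

*The Littlestone dimension.* We describe a predictor with unlimited memory. Let $c_\lambda$ be the target. The predictor maintains a prefix $w$ of $\lambda$, initially the root. It may also acquire an *anchor* $(i^*,\rho^*)$, which it then keeps for ever. On a point $(w',i,\rho)$ it uses the first case that applies. Mistakes in Cases 2 to 4 are recorded.

Case 1: $w'$ is not a prefix of $w$. Predict $-1$. A mistake shows that $w'$ is a longer prefix of $\lambda$, and $w$ is replaced by $w'$.

Case 2: A mistake at position $i$ has been recorded. If this very point has been recorded, predict its label. Otherwise predict the true label of the latest recorded mistake at position $i$.

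Case 3: $w'\ne w$. Predict $u_i$, which can be read from $w$.

Case 4: $w'=w$. Predict $-\chi_{i^*}(\rho^*)H_{i^*i}$ if there is an anchor, and $-1$ otherwise.

Whenever $w$ changes and there is no anchor yet, the predictor looks for a datum $((w',i,\rho),y)$ recorded in Case 4 such that $i$ is closed in $w$ and $y=u_i$. If it finds one, $(i,\rho)$ becomes the anchor. The condition $y=u_i$ ensures that the anchor is not inverted.

Case 1 causes fewer than $m$ mistakes. At an exceptional position, the target is constant on the values $\rho\neq\nu_i$. The recorded mistakes there have distinct values $\rho$ and alternating labels, so there are at most three of them. At a nonexceptional position $i$, there is at most one recorded mistake. It occurs in Case 4 and has label $u_i$. Call these mistakes *regular*.

Let $w_0$, of depth $a$, be the last node that is current without an anchor. Regular mistakes at positions in $[ap]$ were recorded before $w_0$ became current. None of them became the anchor at that time, so none of their positions is closed in $w_0$. Hence at most $k+p$ regular mistakes are made without an anchor. If an anchor is never found, there are at most $\min(k+p,T)\le(T+k+p)/2$ regular mistakes.

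Suppose that an anchor is found, and that $i^*$ is closed at $b$. Then $b>a$, since otherwise an anchor would have been found when $w_0$ became current. So the regular mistakes before anchoring have positions in $[bp]$, and their number is at most $(k+p+bp)/2$. Each later regular mistake is at a position $t>bp$ with $u_t=\chi_{i^*}(\rho^*)H_{i^*t}$. As the anchor is not inverted, the number of such positions is
$$\frac{T-bp+\chi_{i^*}(\rho^*)\gamma_{i^*}}2<\frac{T-bp}2+m.$$
In all cases there are at most $(T+k+p)/2+2m+6p^3$ mistakes, and Property 3 gives the stated bound.

*The adversary.* Fix a learner with memory $k$ and $Q$ states. At step $i$, present $(w,i,\rho_i)$, where $w$ is the node built from the completed blocks. At the end of each block, extend $w$ by the labels just presented. At the same time, close every past position $i$ that is not yet closed and whose datum is no longer in memory, with $\nu_i=\min\theta_i$. At most $k$ past positions remain open, so the result is a node.

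This is a script, with $I_i=\{i\}$ and with the closed positions as disclosed slots. Choose keys by Proposition 12. All runs with $\rho\in\prod_i\theta_i$ then end at the same leaf $\lambda$. For a closed position $i$, the function $\chi_i$ takes opposite values on the two members of $\theta_i$. So for every $i$ we can choose $\rho_i\in\theta_i$ such that $(i,\rho_i)$ is not inverted. The resulting run is consistent with $c_\lambda$, and each of its $T$ steps is a mistake. ∎

We can now state the main result:

**Theorem 14** *For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that if $C_\varepsilon\le v\le d$ and $C_\varepsilon v\log^3(2d/v)\le k\le d$, then*
$$2d-k-\varepsilon d\ \le\ \mathrm{MC}(d,v,k)\ \le\ 2d-k+\varepsilon d .$$
*Moreover, for each $d\ge C_\varepsilon$, a single finite class $\mathcal L$ of VC dimension at most $C_\varepsilon$ and Littlestone dimension at most $d$ satisfies $\mathrm{MC}(\mathcal L,k)\ge2d-k-\varepsilon d$ for all $k\le d$.*

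**PROOF.** For the upper bound, apply Proposition 10 with $\varepsilon/2$. If $C_\varepsilon$ is large enough then $K\le\varepsilon k/2$. The choice $j=k-K$ gives at most $2d-k+K+\varepsilon d/2\le 2d-k+\varepsilon d$ mind changes.

For the lower bound, put $p=\lceil16/\varepsilon\rceil$ and assume $d\ge34p^3/\varepsilon$. For each $k\le d$, let $T_k$ be the largest multiple of $p$ that is at most $2d-k-8d/p-16p^3$. Then $p\le T_k\le2d$ and $T_k\ge2d-k-\varepsilon d$. Proposition 13 gives a class of Littlestone dimension at most $d-1$ and VC dimension $O(p^3\log p)$, on which every responsive learner with memory $k$ can be forced to change its mind $T_k$ times.

Place these $d+1$ classes on disjoint domains, extend each concept by $-1$ outside its own domain, and take the union. Predicting $-1$ until the first mistake shows that the union has Littlestone dimension at most $d$. A shattered set lies in a single domain, where only the constant labelling $-1$ has been added. So the VC dimension grows by at most 1. ∎

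## 5 Learners with very small memory

Theorem 14 might suggest that about $2d$ mind changes suffice as soon as $k$ is a large multiple of $v$. We now show that no constant multiple of $d$ suffices, even with memory exponential in $v$.

This time a secret will reveal all future labels, and almost every datum will carry a secret that the target tests. The difficulty is to keep the VC dimension small. For that, the target must depend at each moment on only two secrets whose keys are still undisclosed. We first solve this scheduling problem.

Fix integers $q\ge3$ and $n\ge2$. Put $\Lambda_j=(2n^2)^{q-j}$ for $0\le j\le q$, and $N=n\Lambda_0$. The members of $[N]$ are *rounds*. A *schedule* is a sequence of sets $Y_1,\dots,Y_N$ with $Y_t\subseteq Y_{t-1}\cup\{t\}$ and $|Y_t|<q$, where $Y_0=\emptyset$. The set $Y_t$ will record the rounds from which the learner still holds data.

A schedule determines nested intervals of rounds, called *groups*. The group of level 0 is $[N]$. For $1\le j\le q$, a group of level $j-1$ that starts at $a$ is cut from left to right into *children* of level $j$. A child that starts at $a'$ ends at the first $t\ge a'$ such that $Y_t\cap[a,a')=\emptyset$ or the parent ends at $t$. Whether a group ends at $t$ depends only on $Y_1,\dots,Y_t$. We name a group by its level and its first round.

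If a group of level $j$ contains $t$ and does not end at $t$, then $Y_t$ meets $j$ disjoint intervals, one for each level from 1 to $j$. Hence groups of level $q$ consist of one round.

Let $G$ be a child other than the last two children of its parent, and let $t$ be the last round of its next sibling. Then $Y_t\cap G=\emptyset$. We say that $G$ is *released* at $t$.

We select certain groups as *keyed* by *expanding* the group of level 0. A group of level $j-1$ is expanded as follows.

- A child is *long* if its length exceeds $n\Lambda_j$. A *stretch* is a maximal run of consecutive long children. It is *heavy* if its total length is at least $n^2\Lambda_j$.
- The children in heavy stretches are expanded in turn.
- Every other child is keyed, unless it immediately precedes a heavy stretch or is one of the last two children.

Groups of level $q$ are not long, so the process stops. Keyed groups are pairwise disjoint. A round outside all keyed groups is *blank*.

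**Property 15** *For every schedule:*

1. *at most $(2q+1)\Lambda_0$ rounds are blank;*
2. *a keyed group that starts at $a$ is released before round $a+\Lambda_0$;*
3. *given $Y_1,\dots,Y_{t-1}$, there are at most $4q$ possibilities for the set of keyed groups that start at or before $t$, and in each of them at most two groups are not released before $t$.*

**PROOF.** A level $j$ child of an expanded group has length less than $n^2\Lambda_j$, unless it is itself expanded.

For (1), we show by downward induction that an expanded group $G$ of level $j$ contains at most $\Lambda_j+2(q-j)|G|/n$ blank rounds. Let $G$ have level $j-1$.

- Those of its last two children that are not expanded contribute at most $2n^2\Lambda_j=\Lambda_{j-1}$.
- A child that immediately precedes a heavy stretch is not long, so its length is at most $1/n$ times that of the stretch. Together, such children contribute at most $|G|/n$.
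- An expanded child $G'$ has $\Lambda_j\le|G'|/n$, so by induction it contributes at most $(2(q-j)+1)|G'|/n$.

The sum is at most $\Lambda_{j-1}+2(q-j+1)|G|/n$, as required. At level 0 this gives (1).

For (2), note that the next sibling of a keyed group is not expanded. So the two have total length less than $2n^2\Lambda_j\le\Lambda_0$.

For (3), let $G_i$ be the group of level $i$ that contains $t$, and let $j\in[q]$ be least such that $G_j$ is not expanded. Fix the value of $j$. For $1\le i\le j$, the siblings before $G_i$ are known, together with their subdivisions. Among them, only the run of long siblings directly before $G_i$ could belong to an unfinished stretch. If $i<j$, this run belongs to a heavy stretch. If $i=j$, it belongs to a heavy stretch exactly when its own total length is at least $n^2\Lambda_j$. So we know which earlier siblings are expanded. The keyed groups inside them are determined, and are released before $t$.

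For $i<j$, the sibling directly before $G_i$ is expanded or precedes a heavy stretch, so it is not keyed. For $i\le j$, a sibling further to the left is not among the last two children, and we know whether its next sibling is expanded. So we know whether it is keyed, and it is released before $t$. Only $G_j$ and the sibling directly before it remain. They give at most four possibilities for each $j$. ∎

We now turn schedules into concepts:

**Proposition 16** *There is a constant $C\ge1$ with the following property. Let $q\ge3$, $n\ge2$, $m\ge1$ and $Q\ge1$ be integers, and put $N=n(2n^2)^q$. A finite class can be chosen such that:*

- *its VC dimension is at most $Cm\log q$;*
- *its Littlestone dimension is at most $9mq^2N$;*
- *every learner with $Q$ states and memory at most $m(q-2)/2$ makes at least $mnN/2$ mistakes on some consistent sequence.*

**PROOF.** We build a class $\mathcal L_0$, and then take a product of $m$ copies.

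*The class $\mathcal L_0$.* Each round consists of $n$ steps. A *history* $h$ consists of a schedule and labels $u_1,\dots,u_{nN}$. Let $M$ be the number of histories. Fix an order on them, so that a key $\theta$ assigns to each history $h$ a distinct value $\theta(h)\in\theta$. Take $R$ from Proposition 12, with $I=[m]\times[q]\times[N]$ and $T=n\lceil mN/2\rceil$.

A *leaf* $\lambda$ consists of a history $h$ and a key $\theta_G$ for each released group $G$. Its *node* at a step $i$ of round $t$ consists of $u_1,\dots,u_{i-1}$, the sets $Y_1,\dots,Y_{t-1}$, and the keys of the groups released before $t$. This node determines $i$ and all earlier nodes of $\lambda$.

The points are the pairs $(w,\rho)$, where $w$ is a node and $\rho\in[R]^q$. Put $c_\lambda(w,\rho)=+1$ exactly when:

- $w$ is the node of $\lambda$ at some step $i$ with $u_i=+1$; and
- the round of $i$ is blank, or it lies in a keyed group $G$ of level $j$ and $\rho_j=\theta_G(h)$.

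The class $\mathcal L_0$ consists of all $c_\lambda$.

*The VC dimension.* Let $Z$ be a nonempty shattered set. Its nodes all belong to one leaf. Choose $x^*\in Z$ with the latest step, in round $t$ say. The leaves whose concepts are positive on $x^*$ share all the nodes and labels relevant to $Z$. They also share the keys of the groups released before $t$.

Fix one of the $4q$ possibilities in Property 15(3). A point in a keyed group released before $t$ is positive for at most one history $h$. So these points together show at most $|Z|+1$ patterns. On each of the at most two other keyed groups, the pattern is determined by the single value $\theta_G(h)$, which again allows at most $|Z|+1$ patterns. The labels in blank rounds are fixed. Hence $2^{|Z|-1}\le4q(|Z|+1)^3$, and $|Z|\le C\log q$.

*The Littlestone dimension.* The *cautious predictor* for a class answers $+1$ only when all concepts consistent with the past data do. If the target belongs to the class, it errs only on positive points.

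On $\mathcal L_0$, it makes at most $q+1$ mistakes at each node. Indeed, after the first one, let $J$ be the set of coordinates on which all positive vectors $\rho$ seen at that node agree. A vector that agrees with them on $J$ is positive for every consistent concept. So each further mistake at that node makes $J$ smaller.

On the subclass with a fixed history $h$, the cautious predictor makes at most $N$ mistakes. This is because one positive point of a round, together with $h$, determines all positive points of that round.

Now run the cautious predictor for $\mathcal L_0$ until it has erred in $(2q+2)\Lambda_0+1$ different rounds. This costs at most $2(q+1)^2N+1$ mistakes. Let $t$ be the largest of these rounds. All consistent leaves share $Y_1,\dots,Y_{t-1}$ and the keys of the groups released before $t$.

More than $(2q+1)\Lambda_0$ of the rounds with a mistake are at most $t-\Lambda_0$. By Property 15(1) and (2), for each consistent leaf, one of the observed positive points lies in a keyed group $G$ released before $t$. The equation $\rho_j=\theta_G(h)$ then determines $h$. So by Property 15(3), at most $4q$ histories remain. Try their cautious predictors in turn, abandoning each after $N+1$ mistakes. The total is at most
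$$2(q+1)^2N+1+4q(N+1)\le9q^2N .$$
By Property 3, this bounds $\mathrm{Ldim}(\mathcal L_0)$.

*The adversary.* Take $m$ disjoint copies of the domain, called *lanes*, and let a concept choose a member of $\mathcal L_0$ independently in each lane. Both dimensions are at most $m$ times those of $\mathcal L_0$.

We play $\lceil mN/2\rceil$ rounds in total. Before each of them, more than $m/2$ lanes have not completed their $N$ rounds. So one of these lanes has at most $q-2$ data in memory. In the first such lane, play its next round $t$. Afterwards, let $Y_t$ be the set of rounds of that lane that have a datum in memory. Then $Y_t\subseteq Y_{t-1}\cup\{t\}$ and $|Y_t|<q$.

The slot of a group is its lane, its level and its first round. At each step, present the current node of the lane, paired with the secrets of the $q$ groups of positive level that contain the current round. Disclose a slot when its group is released. A released group has no datum in memory and is never used again, so this is a script.

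Choose keys by Proposition 12. The common trace gives a partial history in each lane. Complete it to a history $h$, which together with the keys gives a leaf for that lane. Give each slot $\beta$ of the lane the secret $\theta_\beta(h)$. The resulting run is consistent with the concepts of these leaves. It has at least $mnN/2$ steps, and each is a mistake. ∎

Take $m=1$ and $q=2k+2$, and let $n$ grow. For each fixed $k\ge2$, we obtain classes of VC dimension $O(\log k)$ and Littlestone dimension at most $d$ on which memory $k$ costs $\Omega_k(d^{1+1/(4k+5)})$ mind changes. More generally:

**Theorem 17** *There are constants $c_0,C_0,C_1>0$ such that if $k\ge2v$ and $C_1\log(k/v)\le v\le d$, then*
$$\mathrm{MC}(d,v,k)\ \ge\ \frac{c_0}{q^2}\,d\left(\frac dv\right)^{1/(2q+1)},\qquad\text{where } q=\Big\lceil C_0\,\frac kv\log\frac kv\Big\rceil .$$

**PROOF.** Let $C$ be as in Proposition 16. Choose $C_0$ so that $q\ge3$ and $(q-2)/(4C\log q)\ge k/v$. Then choose $C_1$ so that $v\ge C\log q$. Put $m=\lfloor v/(C\log q)\rfloor$. Then $1\le m\le v$ and $m(q-2)/2\ge k$.

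Put $\varphi(n)=9mq^2n(2n^2)^q$, and let $n\ge0$ be the largest integer with $\varphi(n)\le d$. Since $9q^22^q\le3^{2q+1}$ and $d<\varphi(n+1)$, we have
$$(d/v)^{1/(2q+1)}<3(n+1).$$
If $n<q$ and $c_0\le1$, the claimed bound is at most $d$. It then follows from the final segments of Section 1.

If $n\ge q$, then $d<\varphi(n+1)\le e^3\varphi(n)$. Proposition 16 forces at least
$$\frac{n\,\varphi(n)}{18q^2}\ge\frac{nd}{18e^3q^2}$$
mind changes, and $n\ge\frac16(d/v)^{1/(2q+1)}$. ∎

To compare this with Theorem 14, let $L=\log(d/v)$ be large and suppose that $v\ge C_1\log L$. Take $k=\lfloor cvL/\log^2L\rfloor$ for a sufficiently small constant $c>0$. Then $2q+1\le L/(3\log L)$, and Theorem 17 gives $\mathrm{MC}(d,v,k)\ge c_0dL$. So in this range of $v$, the memory needed for $O(d)$ mind changes lies between $\Omega(vL/\log^2L)$ and $O(vL^3)$.

## 6 Relationships with probabilistic learners

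Probabilistic accuracy is mentioned in [10] as another way to measure uncertainty. A *probabilistic learner* is defined as in Definition 1, except that its hypothesis gives each point a probability of being predicted positive. With unlimited memory, the optimal bound on the expected number of mistakes is $\mathrm{RL}(\mathcal L)$ [6]. Under this measure, forgetting costs almost nothing on any class:

**Corollary 18** *Under the assumptions of Proposition 9, some probabilistic learner with memory $K$ makes at most $(1+\varepsilon/2)\,\mathrm{RL}(\mathcal L)$ mistakes in expectation on every consistent sequence.*

**PROOF.** Apply Proposition 9 with $\mathrm{rk}=\mathrm{RL}$. After each datum $z$, replace the memory $S$ by $\kappa(S\cup\{z\})$. If only one label of $x$ extends $S$ to a sample, predict it. Otherwise put $\Delta_y=F(S)-F(S\cup\{(x,y)\})\ge0$, and predict $y$ with probability $\Delta_{-y}/(\Delta_{-1}+\Delta_{+1})$.

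By (2), the denominator is at least 2. So if the true label is $y$, the probability of a mistake is at most $\Delta_y/2$, which is half the fall of the potential. These probabilities sum to at most $F(\emptyset)/2$. ∎

## 7 Conclusion

For learners that commit to a hypothesis and revise it when it is refuted, mind changes and memorized data are exchanged at par in the worst case. Their sum is essentially twice the Littlestone dimension, down to a memory of order $v\log^3(d/v)$. Slightly below $v\log(d/v)$, the number of mind changes is no longer linear in $d$.

Two questions about very small memories remain open. The first is the exact power of the logarithm at which the change occurs. The second is whether memory bounded by a function of $v$ alone can give $O(d)$ mind changes. Proposition 16 shows that such a function would have to be at least exponential.
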